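\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}

\title{The Spectrum of Random Inner-product Kernel Matrices:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cheng and Singer on the limiting spectral distribution of the $n$-by-$n$ matrix with off-diagonal entries $f(X_i^TX_j;p)$, where the $X_i$ are independent Gaussian vectors in $\mathbb{R}^p$ and $p/n\to\gamma$. The hypotheses are the original ones, so $f$ may be discontinuous, unbounded and dependent on $p$. The proof follows two quantities: the trace of the resolvent, and the trace of the resolvent times the Gram matrix. One estimate for bilinear forms, based on the Gaussian Poincar\'e inequality, shows that they satisfy a closed pair of equations. Eliminating the second quantity gives the cubic equation for the Stieltjes transform.
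\end{abstract}

\section{Introduction}

Kernel methods in statistics and machine learning replace a data set $X_1,\dots,X_n\in\mathbb{R}^p$ by a matrix of pairwise similarities, and many of them work with the spectrum of that matrix. A basic question is what this spectrum looks like when the data are pure noise and $p$ is comparable to $n$. The standard model takes independent vectors $X_i\sim\mathcal{N}(0,p^{-1}I_p)$ and a real function $f(\,\cdot\,;p)$, and sets
\begin{equation}\label{eq:A}
A_{ij}=\begin{cases} f(X_i^TX_j;p), & i\ne j,\\ 0, & i=j.\end{cases}
\end{equation}

For linear $f$ the answer is the Marchenko--Pastur (M.P.) law \cite{MP}, shifted and rescaled, and El Karoui \cite{EK10} showed that a fixed smooth $f$ gives nothing new. Cheng and Singer \cite[Thm.~3.4]{CS} treated kernels that vary on the scale $p^{-1/2}$ of the inner products, and found a larger family of limits, described by a cubic equation. Fan and Montanari \cite{FM} later recognized these limits as free convolutions of an M.P. law with a semicircle law.

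The difficulty is that a column of $A$ is not independent of the complementary minor. The proof in \cite{CS} restores independence by splitting each $X_i$ into components parallel and orthogonal to $X_n$. The minor then has to be Taylor expanded entry by entry, and the remainders are controlled by a spectral norm bound for nonlinear kernel matrices and several moment computations. Do and Vu \cite{DV} extended the theorem to non-Gaussian data by a comparison that takes the Gaussian case as input. Three other arguments reach the same law within more general settings. Lu and Yau \cite{LY} work with Gegenbauer polynomials on the sphere and transfer the result to Gaussian data. Dubova, Lu, McKenna and Yau \cite{DLMY} linearize $A$ in a space of tensor features and prove Ward-type inequalities for the enlarged resolvent. Speicher and Wendel \cite{SW} compute the limiting moments for polynomial kernels from the cumulant asymptotics of orthogonally invariant ensembles, using the Leonov--Shiryaev formula and an analysis of index graphs.

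Our proof leaves the minor as it is. Given $X_1,\dots,X_{n-1}$, the minor is fixed and the last column is a function of a single Gaussian vector. Bilinear forms in this column concentrate by the Poincar\'e inequality, and its covariance is close to a linear combination of the identity and the Gram matrix $W$. Consequently, if $G$ is the resolvent of $A$, the Schur complement formula for $G_{nn}$ involves just one unknown besides $\Tr G$, namely $\Tr(WG)$. The same formula for $(WG)_{nn}$ involves no further unknown, and the system closes. The argument needs no identities for orthogonal polynomials, no bound on a largest eigenvalue beyond the Frobenius norm, no exceptional events and no graph counting.

Several ingredients come from earlier work. The use of the Schur complement, the concentration of the Stieltjes transform and the $L^2$ reduction to polynomial kernels follow \cite{CS}; what we need of them is proved below. The closest antecedent of our main estimate, Lemma \ref{lem:key}, is \cite[Lemma~1]{LLC}, where Louart, Liao and Couillet, building on \cite{EK09}, prove concentration of quadratic forms in Lipschitz random features. The linear approximation of the covariance is of the kind introduced in \cite{EK10} and used for random features in \cite{FW}. Auxiliary traces are also a familiar device; see \cite{FW} and the pair of self-consistent equations in \cite[Sec.~3]{DLMY}. The contribution here is the observation that these tools, applied to $G_{nn}$ and $(WG)_{nn}$, suffice for the whole theorem.

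Sec.~\ref{sec:review} collects the resolvent facts we use. The theorem is stated in Sec.~\ref{sec:model} and proved in Sec.~\ref{sec:proof}, and Sec.~\ref{sec:discussion} comments on the scope of the method. Appendix \ref{sec:app} solves the limiting equation.

\medskip
Notations: $|x|$ is the Euclidean norm of a vector, and $\|B\|$ and $\|B\|_F$ are the operator and Frobenius norms of a matrix. The transpose $B^T$ carries no complex conjugation. The letter $\zeta$ denotes an $\mathcal{N}(0,1)$ variable. Limits are taken as $n\to\infty$ with $p=p(n)$ and $p/n\to\gamma\in(0,\infty)$, and constants in $\cO(\cdot)$ do not depend on $n$.

\section{Review of the Stieltjes Transform and the Schur Complement}\label{sec:review}

\subsection{The Stieltjes Transform}

Let $z=u+iv$ with $v>0$. The Stieltjes transform of a finite measure $\mu$ on $\mathbb{R}$ is $\int(x-z)^{-1}d\mu(x)$. We use the standard continuity theorem \cite[Thm.~B.9]{BS}: if the transforms of probability measures $\mu_n$ converge at every such $z$, then the limit is the transform of a measure $\mu$ of mass at most one, and $\mu_n\to\mu$ vaguely. The convergence is weak when $\mu$ has mass one.

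For a real symmetric $n$-by-$n$ matrix $A$, the empirical spectral distribution $ESD_A=n^{-1}\sum_i\delta_{\lambda_i(A)}$ has transform $m_A(z)=n^{-1}\Tr G$, where $G=(A-zI)^{-1}$. Note that $G^T=G$, $\|G\|\le1/v$ and $|m_A|\le 1/v$. By Cauchy--Schwarz, square matrices of size at most $n$ satisfy
\begin{equation}\label{eq:CS}
|\Tr(MN)|\le\sqrt n\,\|M\|\,\|N\|_F .
\end{equation}
Together with the resolvent identity this gives, for real symmetric $A$ and $B$,
\begin{equation}\label{eq:stab}
|m_A(z)-m_B(z)|\le\frac{\|A-B\|_F}{v^2\sqrt n}.
\end{equation}

\subsection{The Schur Complement}

Write $M^{(n)}$ for the matrix $M$ without its last row and column. Suppose that the last column of $A$ is $(b^T,0)^T$, and let $R=(A^{(n)}-zI)^{-1}$. Block inversion gives
\begin{equation}\label{eq:schur}
G_{nn}\,(z+b^TRb)=-1,\qquad
G=\begin{pmatrix}R&0\\0&0\end{pmatrix}+G_{nn}\begin{pmatrix}-Rb\\1\end{pmatrix}\begin{pmatrix}-Rb\\1\end{pmatrix}^{T}.
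\end{equation}
The last term has rank one, and its norm is at most $\|G\|+\|R\|\le 2/v$. Hence, for every $n$-by-$n$ matrix $M$,
\begin{equation}\label{eq:minor}
|\Tr(MG)-\Tr(M^{(n)}R)|\le\frac2v\,\|M\| .
\end{equation}

\begin{lemma}[concentration of $m_A$]\label{lem:conc}
Let $A$ be given by Eq.~\eqref{eq:A}, with any independent vectors $X_i$ and any measurable $f$. For fixed $z$, $m_A(z)-\E m_A(z)\to0$ almost surely and in $L^1$.
\end{lemma}

\begin{proof}
The matrix $R$ does not involve $X_n$. By Eq.~\eqref{eq:minor} with $M=I$, changing $X_n$ therefore changes $m_A$ by at most $4/(nv)$, and the same is true for each $X_i$. The bounded differences inequality \cite[Thm.~6.2]{BLM} says that a real function of $n$ independent variables, which changes by at most $c$ when one variable is changed, deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/(nc^2)}$. Applying it to the real and imaginary parts gives $\Pr(|m_A-\E m_A|>\epsilon)\le4e^{-nv^2\epsilon^2/16}$. The Borel--Cantelli lemma and bounded convergence finish the proof.
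\end{proof}

\section{Random Inner-product Kernel Matrices}\label{sec:model}

\subsection{Model and Notations}

Let $X_1,\dots,X_n$ be i.i.d.\ $\mathcal{N}(0,p^{-1}I_p)$, and let $W=(X_i^TX_j)_{i,j\le n}$ be their Gram matrix, diagonal included. Put
\[
k(x;p)=\sqrt p\,f(x/\sqrt p;p),\qquad \xi_p=\sqrt p\,X_1^TX_2 .
\]
Thus $A_{ij}=p^{-1/2}k(\sqrt p\,W_{ij};p)$ for $i\neq j$, and we call $A$ the kernel matrix of $k$. Let $\mathcal{H}_p$ be the $L^2$ space of the law of $\xi_p$. For $k(\,\cdot\,;p)\in\mathcal{H}_p$, let $k_L(\,\cdot\,;p)$ be its orthogonal projection onto the polynomials of degree at most $L$.

We record two elementary facts about moments. First, $\xi_p$ has the law of $|X_1|\zeta$ with independent factors, and $\E|X_1|^{2j}=\prod_{l=0}^{j-1}(1+2l/p)$. So $\E\xi_p^2=1$ and
\begin{equation}\label{eq:moments}
\E\xi_p^j\to\E\zeta^j\qquad\text{for every integer }j\ge0 .
\end{equation}
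Second, $W_{ij}-\delta_{ij}$ is the average of $p$ i.i.d.\ centered variables, whose law does not depend on $p$ and has all moments. So, for each fixed $q\geq 1$,
\begin{equation}\label{eq:W}
\E|W_{ij}-\delta_{ij}|^q=\cO(p^{-q/2}),\qquad\text{and in particular}\qquad \E\|W\|_F^2=\cO(n).
\end{equation}

\subsection{Statement of the Main Theorem}

We assume the three conditions of \cite{CS}, and keep their names.
\begin{enumerate}
\item {\bf (C.Variance)} $k(\,\cdot\,;p)\in\mathcal{H}_p$, $\E k(\xi_p;p)=0$, and $\nu_p:=\E k(\xi_p;p)^2\to\nu<\infty$.
\item {\bf (C.$p$-Uniform)} For each $\epsilon>0$ there is an $L$ such that $\E\big(k(\xi_p;p)-k_L(\xi_p;p)\big)^2\le\epsilon$ for all large $p$.
\item {\bf (C.$a_1$)} $a_{1,p}:=\E\,\xi_pk(\xi_p;p)\to a\in\mathbb{R}$.
\end{enumerate}

\begin{remark}
In \cite{CS} the conditions are written in terms of the coefficients $a_{l,p}$ of $k$ in the orthonormal polynomials of $\mathcal{H}_p$. The two forms agree: polynomials are dense in $\mathcal{H}_p$ because $|\xi_p|$ has a finite exponential moment, so the expectation in {\bf (C.$p$-Uniform)} equals $\sum_{l>L}a_{l,p}^2$. Note also that $a^2\le\nu$, by Cauchy--Schwarz.
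\end{remark}

\begin{theorem}[Cheng and Singer]\label{thm:main}
Assume {\bf (C.Variance)}, {\bf (C.$p$-Uniform)} and {\bf (C.$a_1$)}, and let $p/n\to\gamma\in(0,\infty)$. Then, almost surely, $ESD_A$ converges weakly to a deterministic probability measure $\mu$. For $\Im z>0$, the Stieltjes transform $m(z)$ of $\mu$ is the unique solution with $\Im m>0$ of
\begin{equation}\label{eq:main}
-\frac1m=z+a\left(1-\frac1{1+\frac a\gamma m}\right)+\frac{\nu-a^2}\gamma\,m .
\end{equation}
The measure $\mu$ has a density, given explicitly in Appendix \ref{sec:app}, except in two cases. If $\nu=0$, then $\mu=\delta_0$. If $\nu=a^2>0$ and $\gamma<1$, then $\mu$ has, besides a density, an atom of mass $1-\gamma$ at $-a$.
\end{theorem}

\begin{remark}
The statement in \cite{CS} calls the limit continuous without listing the two exceptions. They are necessary, as the kernels $k=0$ and $k(x)=ax$ show.
\end{remark}

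It is convenient to clear the denominators in Eq.~\eqref{eq:main}. Define
\begin{equation}\label{eq:Psi}
\Psi(m;a,\nu)=(\gamma+am)(1+zm+\sigma m^2)+a^2m^2,\qquad\text{where }\sigma=\frac{\nu-a^2}{\gamma}.
\end{equation}
A few lines of algebra (Lemma \ref{lem:unique}) show that the roots of $\Psi$ are exactly the solutions of Eq.~\eqref{eq:main}, that none is real, and that at most one lies in the upper half-plane.

\section{Proof of the Main Theorem}\label{sec:proof}

Sec.~\ref{sec:key} contains the one estimate on which the proof rests. The theorem is deduced in Sec.~\ref{sec:mainproof}, and Sec.~\ref{sec:sphere} carries it over to data on the sphere.

\subsection{Bilinear Forms in the Last Column}\label{sec:key}

For a polynomial $g$, let $b_g\in\mathbb{R}^{n-1}$ have entries $p^{-1/2}g(\sqrt p\,X_i^TX_n)$, $i<n$.

\begin{lemma}[bilinear forms are close to traces]\label{lem:key}
Let $g$ and $h$ be fixed real polynomials with $\E g(\zeta)=\E h(\zeta)=0$, and put
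\[
\alpha=\E[\zeta g(\zeta)]\;\E[\zeta h(\zeta)],\qquad\beta=\E[g(\zeta)h(\zeta)]-\alpha .
\]
Let $R=R^T$ be a complex matrix of size $n-1$ that depends only on $X_1,\dots,X_{n-1}$ and satisfies $\|R\|\le1/v$. Then
\[
\E\,\Big|\,b_g^TRb_h-\frac\alpha p\Tr(W^{(n)}R)-\frac\beta p\Tr R\,\Big|^2\to0 .
\]
\end{lemma}

\begin{proof}
Let $Q=b_g^TRb_h$, and let $\E_Y$ denote expectation over $Y=\sqrt p\,X_n\sim\mathcal{N}(0,I_p)$ alone.

\emph{The mean.} Let $\Phi(s_1,s_2,r)=\E\,g(Z_1)h(Z_2)$, where $(Z_1,Z_2)$ is a centered Gaussian pair with variances $s_1,s_2$ and covariance $r$. Gaussian moments are polynomials in the covariances, so $\Phi$ is a polynomial. Since $g$ and $h$ are centered,
\begin{equation}\label{eq:Phi}
\Phi(s,1,0)=\Phi(1,s,0)=0,\qquad\partial_r\Phi(1,1,0)=\alpha,\qquad\Phi(1,1,1)=\alpha+\beta .
\end{equation}
For the middle identity, write $\Phi(1,1,r)=\E\,g(\zeta)h(r\zeta+\sqrt{1-r^2}\,\zeta')$ with $\zeta'$ an independent copy of $\zeta$, differentiate at $r=0$, and use $\E h'(\zeta)=\E\,\zeta h(\zeta)$. Now
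\[
\E_YQ=\frac1p\sum_{i,j<n}R_{ij}\,\Phi(W_{ii},W_{jj},W_{ij})
=\frac\alpha p\Tr(W^{(n)}R)+\frac\beta p\Tr R+\frac1p\Tr(R\Delta),
\]
where $\Delta_{ij}=\Phi(W_{ii},W_{jj},W_{ij})-\alpha W_{ij}-\beta\delta_{ij}$. By Eq.~\eqref{eq:Phi}, for $i\ne j$ the entry $\Delta_{ij}$ is a fixed polynomial in $W_{ii}-1$, $W_{jj}-1$ and $W_{ij}$ with no constant or linear term, while $\Delta_{ii}$ is a fixed polynomial in $W_{ii}-1$ with no constant term. Eq.~\eqref{eq:W} and H\"older's inequality give
\[
\E\|\Delta\|_F^2=\cO(n^2p^{-2}+np^{-1})=\cO(1).
\]
By Eq.~\eqref{eq:CS}, $\E|p^{-1}\Tr(R\Delta)|^2=\cO(n^{-1})$.

\emph{The fluctuation.} The Gaussian Poincar\'e inequality \cite[Thm.~3.20]{BLM} states that $\operatorname{Var}F(Y)\le\E|\nabla F(Y)|^2$ for $F\in C^1(\mathbb{R}^p)$. Applied to the real and imaginary parts of $Q$ as functions of $Y$, it gives $\E|Q-\E_YQ|^2\le\E|\nabla_YQ|^2$. We have
\[
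\nabla_YQ=\frac1{\sqrt p}\sum_{i<n}c_iX_i,\qquad c_i=g'(X_i^TY)\,(Rb_h)_i+h'(X_i^TY)\,(Rb_g)_i .
\]
Let $K$ be the largest of the numbers $|g'(X_i^TY)|$ and $|h'(X_i^TY)|$, $i<n$. Then
\[
|\nabla_YQ|^2=\frac1p\,\bar c^{\,T}W^{(n)}c\le\frac1{pv^2}\,\|W\|_F\cdot K^2\cdot(|b_g|+|b_h|)^2 .
\]
Each $X_i^TY$ has the law of $\xi_p$, whose moments are bounded by Eq.~\eqref{eq:moments}. Bounding a maximum by a sum gives $\E K^8=\cO(n)$, and Jensen's inequality gives $\E(|b_g|+|b_h|)^8=\cO(1)$. By Eq.~\eqref{eq:W} and H\"older's inequality with exponents $2,4,4$,
\[
\E|\nabla_YQ|^2=\cO(p^{-1}\cdot n^{1/2}\cdot n^{1/4})\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}\label{sec:mainproof}

\begin{proof}
In Steps 1 and 2, $z$ is fixed.

\medskip
{\bf Step 1. The equation for a fixed polynomial kernel.} Let $g$ be a real polynomial with $\E g(\zeta)=0$ and $\E\,\zeta g(\zeta)=a$. Let $\nu'=\E g(\zeta)^2$, and let $B$ be the kernel matrix of $g$. We show that
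\begin{equation}\label{eq:poly}
\E\,|\Psi(m_B(z);a,\nu')|\to0 .
\end{equation}
Let $G$ and $R$ be the resolvents of $B$ and $B^{(n)}$, and set
\[
m=\frac1n\Tr G,\qquad t=\frac1p\Tr(WG),\qquad\sigma'=\frac{\nu'-a^2}\gamma .
\]
In this step $o(1)$ denotes a random variable that tends to zero in $L^2$. By Eqs.~\eqref{eq:CS} and \eqref{eq:W}, $\E|t|^2=\cO(1)$. By Eqs.~\eqref{eq:minor} and \eqref{eq:W}, and since $\|W\|\le\|W\|_F$,
\[
\frac1p\Tr R=\frac m\gamma+o(1),\qquad\frac1p\Tr(W^{(n)}R)=t+o(1).
\]
Above the diagonal, the last column of $B$ is $b=b_g$, and that of $W$ is $w=b_h$ with $h(x)=x$. Lemma \ref{lem:key}, for the pairs $(g,g)$ and $(h,g)$, gives
\[
b^TRb=a^2t+\sigma'm+o(1),\qquad w^TRb=at+o(1).
\]
By Eq.~\eqref{eq:schur}, $G_{nn}(z+b^TRb)=-1$ and $(WG)_{nn}=G_{nn}(W_{nn}-w^TRb)$. Since $|G_{nn}|\le1/v$ and $W_{nn}=1+o(1)$, it follows that
\[
G_{nn}\,(z+a^2t+\sigma'm)=-1+o(1),\qquad(WG)_{nn}=G_{nn}\,(1-at)+o(1).
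\]
Permuting the vectors $X_i$ preserves their joint law and leaves $m$ and $t$ unchanged. Both relations therefore hold for every diagonal position $ii$ in place of $nn$, with errors of the same $L^2$ norm. Averaging over $i$, and using $n^{-1}\Tr(WG)=(p/n)t=\gamma t+o(1)$, we obtain
\begin{equation}\label{eq:system}
e_1:=1+m(z+a^2t+\sigma'm)=o(1),\qquad e_2:=(\gamma+am)\,t-m=o(1).
\end{equation}
The variable $t$ cancels in the combination
\[
(\gamma+am)\,e_1-a^2m\,e_2=\Psi(m;a,\nu').
\]
As $|m|\le1/v$, this proves Eq.~\eqref{eq:poly}.

\medskip
{\bf Step 2. Convergence of $\E m_A(z)$ for a general kernel.} Let $m_*$ be a limit point of the bounded sequence $\E m_A(z)$, so that $\Im m_*\ge0$. Pass to a subsequence converging to $m_*$. By Lemma \ref{lem:conc}, $\E|m_A-m_*|\to0$ along it.

Given $\epsilon\in(0,1)$, choose $L\ge1$ such that $\E(k(\xi_p;p)-k_L(\xi_p;p))^2\le\epsilon^2$ for large $p$. By Eq.~\eqref{eq:moments}, the matrices $(\E\xi_p^{i+j})_{0\le i,j\le L}$ converge to the positive definite matrix $(\E\zeta^{i+j})_{0\le i,j\le L}$. Since $\E k_L(\xi_p;p)^2\le\nu_p$, the coefficients of $k_L(\,\cdot\,;p)$ are bounded. Along a further subsequence they converge to those of a polynomial $g$. The difference $k-k_L$ is orthogonal in $\mathcal{H}_p$ to $1$, $x$ and $k_L$, so Eq.~\eqref{eq:moments} gives
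\[
\E g(\zeta)=0,\qquad\E\,\zeta g(\zeta)=a,\qquad\nu':=\E g(\zeta)^2\in[\nu-\epsilon^2,\nu].
\]
It also gives $\E(k_L(\xi_p;p)-g(\xi_p))^2\to0$. Hence the kernel matrix $B$ of $g$ satisfies
\begin{equation}\label{eq:close}
\limsup\frac1n\E\|A-B\|_F^2=\limsup\frac{n-1}p\,\E\big(k(\xi_p;p)-g(\xi_p)\big)^2\le\frac{\epsilon^2}\gamma ,
\end{equation}
and Eq.~\eqref{eq:stab} yields $\limsup\E|m_B-m_*|\le\epsilon/(v^2\sqrt\gamma)$. Because $\Psi$ is a polynomial and $|m_B|,|m_*|\le1/v$,
\[
|\Psi(m_*;a,\nu)|\le\E|\Psi(m_B;a,\nu')|+C\big(\E|m_B-m_*|+\nu-\nu'\big),
\]
where $C$ depends only on $a,\nu,\gamma$ and $z$. Let $n\to\infty$, using Eq.~\eqref{eq:poly}, and then let $\epsilon\to0$. We get $\Psi(m_*;a,\nu)=0$. By Lemma \ref{lem:unique}, $\Im m_*>0$ and $m_*$ is the only solution $m(z)$ of Eq.~\eqref{eq:main} in the upper half-plane. In particular this solution exists, and $\E m_A(z)\to m(z)$ along the full sequence.

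\medskip
{\bf Step 3. Weak convergence.} The second moment of the measure $\E\,ESD_A$ is $(n-1)\nu_p/p=\cO(1)$, so these measures are tight. By Step 2 and the continuity theorem, $m(z)$ is the Stieltjes transform of a probability measure $\mu$. By Lemma \ref{lem:conc}, almost surely $m_A(z)\to m(z)$ on a countable dense subset of the upper half-plane, and hence on all of it, since $|m_A'(z)|\le v^{-2}$. Thus $ESD_A\to\mu$ weakly, almost surely. The description of $\mu$ is read off from Eq.~\eqref{eq:main} in Appendix \ref{sec:app}.
\end{proof}

\subsection{Model $X_i\sim\mathcal{U}(S^{p-1})$}\label{sec:sphere}

A comparison of spherical with Gaussian data is suggested in \cite[Sec.~4.4]{CS}, and it fits directly into Step 2. Keep the Gaussian vectors $X_i$, build $A$ from the uniform unit vectors $X_i/|X_i|$, and impose the three conditions with $\xi_p'=\xi_p/(|X_1||X_2|)$ in place of $\xi_p$. The variables $\xi_p'$, $|X_1|$ and $|X_2|$ are independent, and $|X_1||X_2|\to1$ in $L^q$ for every finite $q$. Hence Eq.~\eqref{eq:moments} holds for $\xi_p'$, and $\E(g(\xi_p')-g(\xi_p))^2\to0$ for every polynomial $g$. The bound in Eq.~\eqref{eq:close} therefore remains true when $B$ is the Gaussian kernel matrix of $g$. The rest of the proof is unchanged, so Thm.~\ref{thm:main} holds for this model too.

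\section{Summary and Discussion}\label{sec:discussion}

The proof reduces Thm.~\ref{thm:main} to one fact: in bilinear forms, the last column of the kernel matrix behaves like a vector with covariance $p^{-1}\big(a^2W^{(n)}+(\nu-a^2)I\big)$. This explains why the limit depends on the kernel only through $a$ and $\nu$. In the first equation of \eqref{eq:system}, the identity part of the covariance produces the semicircle term and the Gram part produces $a^2t$. The second equation turns $a^2t$ into the M.P. term $a^2m/(\gamma+am)$.

The estimates can afford to be crude. For example, we bounded $\|W\|$ by $\|W\|_F$, which loses a factor of order $\sqrt n$. Accordingly, the argument as given addresses only the global law for Gaussian or spherical data with $n$ proportional to $p$. It does not replace the finer work on extreme eigenvalues \cite{FM}, on other ensembles \cite{DV,DLMY,SW}, or on the regime where $n$ grows like a higher power of $p$ \cite{LY,DLMY}.

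\appendix

\section{Solution of the Equation of $m(z)$}\label{sec:app}

Let $\sigma=(\nu-a^2)/\gamma\ge0$. Eq.~\eqref{eq:main} reads
\begin{equation}\label{eq:short}
-\frac1m=z+\frac{a^2m}{\gamma+am}+\sigma m .
\end{equation}
Uniqueness follows from the usual imaginary-part argument for equations of M.P. type, as in \cite{SB}.

\begin{lemma}\label{lem:unique}
Let $\Im z=v>0$. The roots of $\Psi(\,\cdot\,;a,\nu)$ are exactly the solutions of Eq.~\eqref{eq:short}. None is real, and at most one has $\Im m>0$. Such a root satisfies $\sigma|m|^2<1$.
\end{lemma}

\begin{proof}
Multiplying Eq.~\eqref{eq:short} by $m(\gamma+am)$ gives $\Psi=0$. This introduces no new root, since $\Psi=\gamma$ when $m=0$ and $\Psi=\gamma^2$ when $\gamma+am=0$. For a root $m$, let
\[
\theta(m)=\Big(\frac{a\sqrt\gamma\,m}{\gamma+am},\ \sqrt\sigma\,m\Big)^T\in\mathbb{C}^2 .
\]
The imaginary part of Eq.~\eqref{eq:short} is $(1-|\theta(m)|^2)\,\Im m=v|m|^2>0$. So $m$ is not real, and $\Im m>0$ forces $|\theta(m)|<1$. If $m_1\ne m_2$ are two roots, subtracting their equations and multiplying by $m_1m_2/(m_1-m_2)$ gives $1=\theta(m_1)^T\theta(m_2)$. By Cauchy--Schwarz they cannot both lie in the upper half-plane.
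\end{proof}

We now describe $\mu$. Let $y(u)=\lim_{v\downarrow0}\Im m(u+iv)$, and expand
\[
\Psi=a\sigma\,m^3+(\nu+az)\,m^2+(a+\gamma z)\,m+\gamma .
\]
At $z=u$ the coefficients are real, so at most one root lies in the upper half-plane. The roots depend continuously on $z$ near $u$, provided the degree does not drop at $u$. If all roots at $u$ are real, it follows that $y(u)=0$. If there is a root $m_0$ with $\Im m_0>0$, then for small $v$ the root near $m_0$ is $m(u+iv)$, by Lemma \ref{lem:unique}, and so $y(u)=\Im m_0$.

\emph{The case $\nu>a^2$.} The probability densities $\pi^{-1}\Im m(u+iv)$ converge weakly to $\mu$ as $v\downarrow0$, and Lemma \ref{lem:unique} bounds them by $1/(\pi\sqrt\sigma)$. By dominated convergence, $\mu$ has the bounded density $y(u)/\pi$. For $a=0$ the quadratic formula gives the semicircle, $y(u)=\sqrt{(4\sigma-u^2)^+}/(2\sigma)$, where $x^+=\max(x,0)$. For $a\ne0$, put
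\[
\alpha_2=\frac{\nu+au}{a\sigma},\qquad\alpha_1=\frac{a+\gamma u}{a\sigma},\qquad\alpha_0=\frac\gamma{a\sigma},
\]
\[
S=\frac{9\alpha_2\alpha_1-27\alpha_0-2\alpha_2^3}{54},\qquad D=\Big(\frac{3\alpha_1-\alpha_2^2}9\Big)^3+S^2 .
\]
Cardano's formula, with real cube roots, gives the expression of \cite[Appendix~A]{CS}:
\[
y(u)=\begin{cases}\frac{\sqrt3}2\Big((\sqrt D+S)^{1/3}+(\sqrt D-S)^{1/3}\Big),&D>0,\\[2pt]0,&D\le0.\end{cases}
\]

\emph{The case $\nu=a^2$.} If $a=0$, then $m(z)=-1/z$ and $\mu=\delta_0$. Otherwise let $\lambda$ have the M.P. law with mean one and ratio $1/\gamma$. This law consists of a density and a mass $(1-\gamma)^+$ at the origin, and its Stieltjes transform satisfies $-1/s(z)=z-1/(1+s(z)/\gamma)$ off the real axis \cite[Chapter~3]{BS}. The law of $a(\lambda-1)$ has transform $a^{-1}s(1+z/a)$, which solves Eq.~\eqref{eq:short}. By Lemma \ref{lem:unique} this law is $\mu$. It has mass $(1-\gamma)^+$ at $-a$, and the rest of it has density $y(u)/\pi$, where
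\[
y(u)=\frac{\sqrt{\big(4\gamma a^2-(\gamma u-a)^2\big)^+}}{2\,|a(a+u)|},\qquad u\ne-a .
\]

\begin{thebibliography}{99}

\bibitem{BS} Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{CS} X.~Cheng and A.~Singer. The spectrum of random inner-product kernel matrices. \emph{Random Matrices Theory Appl.} 2 (2013), 1350010. arXiv:1202.3155.

\bibitem{DV} Y.~Do and V.~Vu. The spectrum of random kernel matrices: universality results for rough and varying kernels. \emph{Random Matrices Theory Appl.} 2 (2013), 1350005. arXiv:1206.3763.

\bibitem{DLMY} S.~Dubova, Y.~M. Lu, B.~McKenna and H.-T. Yau. Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime. arXiv:2310.18280, 2023.

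\bibitem{EK09} N.~El Karoui. Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. \emph{Ann. Appl. Probab.} 19 (2009), 2362--2405.

\bibitem{EK10} N.~El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38 (2010), 1--50.

\bibitem{FM} Z.~Fan and A.~Montanari. The spectral norm of random inner-product kernel matrices. \emph{Probab. Theory Related Fields} 173 (2019), 27--85. arXiv:1507.05343.

\bibitem{FW} Z.~Fan and Z.~Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. \emph{Advances in Neural Information Processing Systems} 33, 2020.

\bibitem{LLC} C.~Louart, Z.~Liao and R.~Couillet. A random matrix approach to neural networks. \emph{Ann. Appl. Probab.} 28 (2018), 1190--1248. arXiv:1702.05419.

\bibitem{LY} Y.~M. Lu and H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308, 2022.

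\bibitem{MP} V.~A. Marchenko and L.~A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1 (1967), 457--483.

\bibitem{SB} J.~W. Silverstein and Z.~D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54 (1995), 175--192.

\bibitem{SW} R.~Speicher and A.~Wendel. Entrywise application of non-linear functions on orthogonally invariant matrices. arXiv:2412.06943, 2024.

\end{thebibliography}

\end{document}
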